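# Characterization of Measurement Noise That Allows Arbitrarily Large Bandwidth of Q-filter in Saturated Disturbance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance observer (DOB) is tuned through the time constant $\tau$ of its Q-filter, and guarantees based on the amplitude of the measurement noise keep $\tau$ away from zero. This paper asks what happens when the noise signal is fixed and $\tau$ tends to zero anyway. We consider minimum phase plants of relative degree $\nu$ and the usual saturated DOB, with a Q-filter satisfying a circle condition. On a finite horizon and along subsequences, every bounded noise turns DOB into a memoryless, nondecreasing, 1-Lipschitz function of the total disturbance. This yields a necessary and sufficient condition on the noise for disturbances to be rejected in the limit at a large enough saturation level. The condition is unaffected by the noise amplitude. For symmetric $\alpha$-stable noise the threshold is $\alpha=1/\nu$. Above it, Brownian motion included, the closed loop converges in probability to the loop with DOB disconnected. For bounded jump noise with bounded $p$-variation per unit time, $p<1/\nu$, and a large enough saturation level, we guarantee transient and steady state performance for all small $\tau$, with an affordable noise level linear in the tolerance.

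## I. Introduction

A Q-filter-based DOB is an inner loop that makes an uncertain plant imitate its nominal model. With clean measurements the imitation becomes exact as the time constant $\tau$ tends to zero, and a saturation protects the plant from peaking [2].

Noise complicates this rule. For all noise bounded by $\mu$, Kim and Shim [1] give an interval of $\tau$ on which prescribed performance is guaranteed. Their affordable $\mu$ is $O(\varepsilon^{\nu+1})$ for a steady state tolerance $\varepsilon$, and the left end of their interval vanishes only if $\mu=0$. This concerns a whole ball of signals. It does not tell whether a given noise forbids small $\tau$, or what the loop does below the interval.

Earlier work mostly describes noise by its amplitude or frequency. This includes the noise reduction DOB [3] and the analyses of high-gain observers in [4]–[6]. The recent global optimization of $\tau$ in [7] treats the reference response of the unsaturated loop. Closer to our subject, dither is known to smooth a nonlinearity [8], zero-mean noise can bias a saturating anti-windup loop [9], and saturating the output injection protects an observer from outliers [10]. Those works keep the linear dynamics fixed. In our problem the noise is fixed, while the filter that differentiates it and the loop around the saturation become infinitely fast together.

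In this paper, we determine *which noise signals allow $\tau\to0$, and what DOB becomes under the others*.

- Along subsequences, DOB becomes a static, nondecreasing, 1-Lipschitz characteristic (Theorem 1).
- A large saturation level gives disturbance rejection if and only if a certain seminorm of the noise is finite (Theorem 2). This seminorm vanishes on step functions of any height.
- For symmetric Lévy noise, one explicit index decides exactly when the characteristic is the noise-free one and when it is zero (Theorem 3).
- For jump noise of bounded $p$-variation per unit time, $p<1/\nu$, and a large saturation level, no lower bound on $\tau$ is needed and noise of order $\varepsilon$ is affordable (Theorem 4, Corollary 2).

Theorems 1–3 concern a finite horizon, and Theorem 4 the infinite horizon. All results assume exogenous noise and a circle condition on the Q-filter.

The analysis combines passivity of the fast subsystem with weak compactness. The compactness argument follows the pattern of homogenization for monotone operators [11]. Passivity then shows that averaging cannot undo clipping: the limit has unit slope only where the saturation is asymptotically inactive.

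Section II states the problem. Section III derives the fast subsystem and reviews the regular case. Section IV contains the main results, and Section V concludes.

*Notation:* We write $a\wedge b=\min(a,b)$, $|E|$ for the Lebesgue measure of a set $E$, and $\rightharpoonup$ for weak convergence in $L^2(0,T)$. The $i$-th unit vector is $\hat{\mathbf e}_i$, and $(A_\nu,B_\nu)$ is the chain of $\nu$ integrators. For a stable transfer function, $\|\cdot\|_1$ is the $L^1$ norm of its impulse response, feedthrough included. We take $0<\tau\le1/2$. Positive constants $c,\lambda$ are independent of $\tau$ and may change from line to line.

## II. Problem Formulation

### A. Given system

We use the plant of [1]:

$$
\begin{aligned}
\dot x&=A_\nu x+B_\nu\big(\phi^\top x+\psi^\top z+f_{\rm d}(x,z)+g(u+d)\big),\\
\dot z&=Sz+Gy,\qquad y=x_1 .
\end{aligned}\tag{1}
$$

Here $u$ and $y$ are scalar, $S$ is Hurwitz, $g\ne0$, and $f_{\rm d}$ is locally Lipschitz. The outer-loop controller receives $y+v$, where $v$ is the noise:

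$$
\dot\theta=J\theta+K(r-y-v),\qquad u_{\rm r}=L\theta+D(r-y-v).\tag{2}
$$

The reference $r$ and the disturbance $d$ are bounded and Lipschitz in time.

Bars denote nominal parameters. The nominal closed loop, together with a copy of the real zero dynamics, is

$$
\begin{aligned}
\dot x_{\rm n}&=A_\nu x_{\rm n}+B_\nu(\bar\phi^\top x_{\rm n}+\bar\psi^\top\bar z_{\rm n}+\bar gu_{\rm n}),&
\dot{\bar z}_{\rm n}&=\bar S\bar z_{\rm n}+\bar Gy_{\rm n},\\
\dot\theta_{\rm n}&=J\theta_{\rm n}+K(r-y_{\rm n}),&
\dot z_{\rm n}&=Sz_{\rm n}+Gy_{\rm n},
\end{aligned}\tag{3}
$$

with $y_{\rm n}=x_{{\rm n},1}$ and $u_{\rm n}=L\theta_{\rm n}+D(r-y_{\rm n})$. We abbreviate it as $\dot\chi_{\rm n}=\mathbf A_{\rm s}\chi_{\rm n}+\mathbf Br$, where $\chi_{\rm n}=[x_{\rm n};\bar z_{\rm n};\theta_{\rm n};z_{\rm n}]$, and assume that $\mathbf A_{\rm s}$ is Hurwitz.

### B. Configuration of DOB

The Q-filter is $Q(\tau s)$, where

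$$
Q(s)=\frac{c_{l-m}s^{l-m}+\dots+c_1s+a_0}{s^l+a_{l-1}s^{l-1}+\dots+a_0},\qquad l\ge m>\nu .\tag{4}
$$

Let $h$ be the impulse response of $Q(s)$, and let $Q_\tau f$ be the zero-state response of $Q(\tau s)$ to $f$. With $M(s):=s^\nu-\sum_{i=2}^\nu\bar\phi_is^{i-1}$, the DOB of [1] reads

$$
\begin{aligned}
\dot{\bar z}&=\bar S\bar z+\bar G(y+v),\\
w&=\bar g^{-1}\big((M(s)-\bar\phi_1)Q(\tau s)[y+v]-\bar\psi^\top\bar z\big),\qquad y_p=Q(\tau s)[u],\\
\hat d&=\Pi(w-y_p),\qquad u=u_{\rm r}-\hat d ,
\end{aligned}\tag{5}
$$

where $\Pi$ clips its argument to $[-\bar s,\bar s]$. The two filters may have free responses bounded by $c\tau^{-l}e^{-\lambda t/\tau}$. This covers the realization in [1] with any fixed initial state.

Put $\gamma:=g/\bar g$, $H(s):=1+(\gamma-1)Q(s)$, and $H_\tau f:=f+(\gamma-1)Q_\tau f$.

*Assumption 1:* The denominator in (4) is Hurwitz, and

$$
\operatorname{Re}H(j\omega)>0\qquad\text{for all }\omega\in\mathbb R.\tag{6}
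$$

In particular $\gamma=H(0)>0$. Also, $H^{-1}$ is stable by the minimum principle applied to $\operatorname{Re}H$.

*Remark 1:* This is a circle condition of the kind used in [2]. It is more restrictive than asking, as in [1], for stability of the unsaturated fast dynamics only. It can be met for any compact range of $\gamma>0$. Take $Q=a_0/(s\pi(s)+a_0)$ with $\pi$ monic and Hurwitz of degree at least $\nu$. Since $\operatorname{Re}[1/(j\omega\pi(j\omega))]$ is bounded, $-ca_0\le\operatorname{Re}Q(j\omega)\le1$ for small $a_0>0$.

### C. Performance metric and problem statement

*Assumption 2:* The noise $v$ is a measurable function of time, independent of the state, with $|v(t)|\le\mu$ on the horizon considered.

Let $\chi=[x;\bar z;\theta;z]$, written $\chi_\tau$ when the dependence on $\tau$ matters. Take $\chi_{\rm n}(0)=\chi(0)$ and put $e:=\chi-\chi_{\rm n}$. Define the total disturbance

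$$
\mathbf d(t,\chi):=d+\frac1g\Big((\phi-\bar\phi)^\top x+\psi^\top z-\bar\psi^\top\bar z+f_{\rm d}+(g-\bar g)u_{\rm r}-\bar\phi_1v\Big).\tag{7}
$$

With $N:=[(\bar gD-\bar\phi_1)B_\nu;-\bar G;K;0]$, substitution gives

$$
\dot\chi=\mathbf A_{\rm s}\chi+\mathbf Br-Nv+g\hat{\mathbf e}_\nu\big(\mathbf d(t,\chi)-\hat d\big).\tag{8}
$$

Compared with [1], the term $\bar\phi_1v$ has been moved into $\mathbf d$ and $N$. Perfect estimation, $\hat d=\mathbf d$, would leave the error $e^*$ given by

$$
\dot e^*=\mathbf A_{\rm s}e^*-Nv,\qquad e^*(0)=0 .\tag{9}
$$

It does not depend on $\tau$ or $d$, and $\|e^*\|\le b_{\rm e}\mu$ with $b_{\rm e}:=\int_0^\infty\|e^{\mathbf A_{\rm s}t}N\|dt$. We write $\chi^*:=\chi_{\rm n}+e^*$.

Consider two disturbances with $d_1\ne d_2$ almost everywhere on $[0,T]$, all other data being equal. We say that DOB *rejects the pair* $(d_1,d_2)$ if, as $\tau\to0$, the two trajectories stay uniformly bounded on $[0,T]$ and their difference tends to zero uniformly.

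*Problem 1:* For a fixed noise $v$, identify the limits of $\chi_\tau$ as $\tau\to0$, and decide whether DOB rejects disturbances. Given $\varepsilon_{\rm T}>\varepsilon_{\rm U}>0$, find noise for which

$$
\sup_{t\ge0}\|e(t)\|<\varepsilon_{\rm T},\qquad\limsup_{t\to\infty}\|e(t)\|<\varepsilon_{\rm U}\tag{10}
$$

hold for all sufficiently small $\tau$.

## III. Fast Subsystem and Review of the Regular Case

For a bounded input $b$, let $\mathcal F_\tau[b]$ be the solution $\eta$ of

$$
\eta=\Pi\big(b-(\gamma-1)Q_\tau\eta\big).\tag{11}
$$

It exists and is unique, because $Q$ is strictly proper and $\Pi$ is Lipschitz.

Let $n_\tau=n_\tau[v]$ be the zero-state response of $\bar g^{-1}M(s)Q(\tau s)$ to $v$. The step response of this filter is

$$
k_\tau(t)=\tau^{-\nu}\kappa_\tau(t/\tau),\qquad
\kappa_\tau:=\frac1{\bar g}\Big(h^{(\nu-1)}-\sum_{i=2}^\nu\bar\phi_i\tau^{\nu-i+1}h^{(i-2)}\Big).\tag{12}
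$$

Since $m>\nu$, we have $k_\tau(0)=0$. Moreover $|\kappa_\tau(s)|+|\dot\kappa_\tau(s)|\le ce^{-\lambda s}$.

*Lemma 1:* Under Assumptions 1–2, the following hold.

(a) The estimate is

$$
\hat d=\mathcal F_\tau[\gamma Q_\tau\mathbf d+n_\tau+\rho_\tau],\tag{13}
$$

where $|\rho_\tau(t)|\le c(\tau+\tau^{-l}e^{-\lambda t/\tau})$ as long as $\chi$ has stayed in a given bounded set.

(b) If $|f|\le\mu$ and $f$ is constant on $[t_1,t]$, where $t_1=t$ is allowed, then

$$
|n_\tau[f](t)|+|Q_\tau f(t)-f(t)|\le c\mu\tau^{-\nu}e^{-\lambda(t-t_1)/\tau}.\tag{14}
$$

(c) If $v$ is $C^\nu$ near $t>0$, then $n_\tau(t)\to\bar g^{-1}M(d/dt)v(t)$.

*Proof:* See Appendix A. $\square$

*Lemma 2:* Under Assumption 1, there is $\epsilon>0$ such that, for every bounded $f$ and every finite interval $\mathcal I$,

$$
\Big|\int_{\mathcal I}(H_\tau f-\gamma f)\Big|\le c\tau,\qquad
\int_{\mathcal I}fH_\tau f\ge\epsilon\int_{\mathcal I}f^2-c\tau,\tag{15}
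$$

where $c$ depends on $f$ only through $\sup|f|$. Furthermore, with $q:=1\wedge|b_1-b_2|$,

$$
\big|\mathcal F_\tau[b_1]-\mathcal F_\tau[b_2]\big|(t)\le cq(t)+\frac c\tau\int_0^te^{-\lambda(t-s)/\tau}q(s)\,ds.\tag{16}
$$

*Proof:* See Appendix B. $\square$

The truncation in $q$ is essential below. If the difference of two inputs tends to zero *in measure* on $[0,T]$, the difference of the outputs tends to zero in $L^1$, however large the peaks of the inputs are.

For a constant $a\in\mathbb R$, define the frozen response $\eta_\tau^a:=\mathcal F_\tau[\gamma a+n_\tau]$. We call $\Phi(t,a)$ the *limit characteristic* along $\tau_k\to0$ if $\eta_{\tau_k}^a\rightharpoonup\Phi(\cdot,a)$ for every $a$. It does not depend on $d$, $r$, $f_{\rm d}$, or the initial states.

*Proposition 1:* Under Assumptions 1–2, suppose that $n_{\tau_k}\to\gamma\omega$ in measure for a bounded function $\omega$. Then $\Phi(t,a)=\Pi(a+\omega(t))$.

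*Proof:* Since $\gamma>0$, we have $\Pi(\gamma y-(\gamma-1)\Pi(y))=\Pi(y)$ for all $y$. Hence $\eta:=\Pi(a+\omega)$ solves (11) with the input $\gamma(a+\omega)+(\gamma-1)(Q_\tau\eta-\eta)$. As $Q_\tau\eta\to\eta$ in $L^1$, (16) gives $\eta^a_{\tau_k}\to\eta$ in $L^1$. $\square$

For $v=0$ this is the familiar quasi-steady state $\Phi=\Pi$.

## IV. Limit of DOB with Noisy Measurement

For rough noise, $n_\tau$ can be of order $\tau^{-\nu}$ and can vary as fast as (11) itself. A quasi-steady state then need not exist, and we use weak limits instead.

### A. Limit characteristic and exact condition for rejection

*Theorem 1:* Suppose that Assumptions 1–2 hold on $[0,T]$. Every sequence $\tau_k\to0$ has a subsequence along which a limit characteristic $\Phi$ exists. It has the following properties, with all limits taken along that subsequence.

(a) $|\Phi|\le\bar s$, and $0\le\Phi(t,a)-\Phi(t,b)\le a-b$ for $a>b$.

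(b) If $\Phi(t,a)-\Phi(t,b)=a-b$ on a measurable set $E$ for some $a>b$, then

$$
\big|\{t\in E:|\gamma a+n_\tau(t)|>\bar s\|H\|_1+1\}\big|\to0 .
$$

(c) Consider, with the initial state $\chi(0)$,

$$
\dot\chi=\mathbf A_{\rm s}\chi+\mathbf Br-Nv+g\hat{\mathbf e}_\nu\big(\mathbf d(t,\chi)-\Phi(t,\mathbf d(t,\chi))\big).\tag{17}
$$

This equation has a solution on $[0,T]$ if and only if the $\chi_{\tau_k}$ are eventually uniformly bounded there. In that case $\chi_{\tau_k}$ converges uniformly to it.

*Proof:* Fix $a>b$, and put $\Delta:=\eta^a_\tau-\eta^b_\tau$ and $\delta:=a-b-\Delta$. Let $\sigma^a:=\gamma a+n_\tau-(\gamma-1)Q_\tau\eta_\tau^a$ be the argument of $\Pi$ in (11). The noise cancels from

$$
\zeta:=(\sigma^a-\eta^a_\tau)-(\sigma^b-\eta^b_\tau)=\gamma(a-b)-H_\tau\Delta=H_\tau\delta+O(e^{-\lambda t/\tau}).
$$

Both $\Pi$ and $\mathrm{id}-\Pi$ are nondecreasing, so $\Delta\zeta\ge0$. Integrate this inequality in two ways: first with $\zeta=\gamma(a-b)-H_\tau\Delta$, and then with $\Delta=a-b-\delta$ and the last expression for $\zeta$. By (15), on every interval $\mathcal I$,

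$$
\epsilon\int_{\mathcal I}\Delta^2\le\gamma(a-b)\int_{\mathcal I}\Delta+c\tau,\qquad
\epsilon\int_{\mathcal I}\delta^2\le\gamma(a-b)\int_{\mathcal I}\delta+c\tau.\tag{18}
$$

*Existence and (a).* Since $|\eta^a_\tau|\le\bar s$, a diagonal argument gives weak limits for all rational $a$. By (18), they satisfy (a) outside one null set of times, on which we set $\Phi=0$. Extend $\Phi(t,\cdot)$ by continuity. By (16), $|\eta_\tau^a-\eta_\tau^b|\le c|a-b|$, so weak convergence holds for all real $a$.

*Proof of (b).* Approximate $E$ by finite unions of intervals. Since $\delta$ is bounded and $\int_E\delta\to0$, (18) gives $\delta\to0$ in $L^2(E)$. Thus $Q_\tau(\delta1_E)\to0$ in $L^1$. With $h_\tau:=\tau^{-1}h(\cdot/\tau)$, we also have

$$
\int_E|Q_\tau(\delta1_{E^c})|\le c\int_E|h_\tau|*1_{E^c}\to c\|h\|_{L^1}\int_E1_{E^c}=0 .
$$

Therefore $\zeta\to0$ and $\Delta\to a-b>0$ in measure on $E$.

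Wherever $\Delta>0$, we have $\eta^a_\tau>-\bar s$ and $\eta^b_\tau<\bar s$. Hence $\sigma^a-\eta^a_\tau\ge0\ge\sigma^b-\eta^b_\tau$, and so $|\sigma^a-\eta^a_\tau|\le\zeta$. At such times,

$$
|\gamma a+n_\tau|=|\sigma^a-\eta^a_\tau+H_\tau\eta^a_\tau|\le\zeta+\bar s\|H\|_1 ,
$$

which proves (b).

*Proof of (c).* We first claim that, for every bounded measurable $a(\cdot)$,

$$
\mathcal F_\tau[\gamma a(\cdot)+n_\tau]\rightharpoonup\Phi(\cdot,a(\cdot)).
$$

If $a(\cdot)$ equals a constant $\tilde a$ on $[t_1,t_2]$, then by (16) the left side differs there from $\eta_\tau^{\tilde a}$ by at most $ce^{-\lambda(t-t_1)/\tau}$. This proves the claim for step functions. Both sides are Lipschitz in $a(\cdot)$ for the $L^1$ norm, uniformly in $\tau$, so the claim follows by density.

Suppose now that $f_{\rm d}$ is globally Lipschitz. By (8) and $|\hat d|\le\bar s$, the $\chi_\tau$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Let $\chi$ be a uniform limit point and put $a(t):=\mathbf d(t,\chi(t))$. Along the corresponding subsequence, the input in (13) differs from $\gamma a(\cdot)+n_\tau$ by a term tending to zero in measure. Hence $\hat d\rightharpoonup\Phi(\cdot,a(\cdot))$, and $\chi$ solves (17). By (a) that solution is unique, so the whole sequence converges.

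In general, take a ball whose interior contains either the solution of (17) or all but finitely many $\chi_{\tau_k}$. Modify $f_{\rm d}$ outside it to be globally Lipschitz. The convergence just proved shows that the modification is inactive for the limit and for all large $k$. $\blacksquare$

Part (b) suggests measuring the noise by

$$
[v]_T:=\inf\Big\{R\ge0:\ \lim_{\tau\to0}\big|\{t\in[0,T]:|n_\tau(t)|>R\}\big|=0\Big\}\in[0,\infty].\tag{19}
$$

This is a seminorm, computed in open loop from $Q$ and the nominal model. Its finiteness is unchanged when $v$ is multiplied by a nonzero constant. By Lemma 1(c), it is finite for piecewise smooth noise. It is zero whenever $v$ is locally constant on an open set of full measure, as step functions and the Cantor function are.

*Theorem 2:* Under Assumptions 1–2 on $[0,T]$, the following are equivalent.

1. $[v]_T<\infty$.
2. For some saturation level $\bar s$, DOB rejects some pair of disturbances.
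3. For each $\bar d>0$ and all sufficiently large $\bar s$, DOB rejects every pair of disturbances bounded by $\bar d$.

If these hold, then for $|d|\le\bar d$ and all sufficiently large $\bar s$,

$$
\limsup_{\tau\to0}\ \sup_{[0,T]}\|e-e^*\|\le c\,[v]_T ,
$$

with $c$ independent of $v$, $T$, and $\bar s$.

*Proof:* Clearly 3) implies 2).

Assume 2). Let $m_0$ bound $|\mathbf d|$ along both families of trajectories, and put $R:=\gamma m_0+\bar s\|H\|_1+1$. From any sequence $\tau_k\to0$ extract a subsequence as in Theorem 1. Both trajectories converge to the same $\chi$, which solves (17) for both disturbances. The corresponding total disturbances therefore satisfy, almost everywhere,

$$
\mathbf d_1-\Phi(t,\mathbf d_1)=\mathbf d_2-\Phi(t,\mathbf d_2),\qquad\mathbf d_1-\mathbf d_2=d_1-d_2\ne0 .
$$

The map $a\mapsto a-\Phi(t,a)$ is nondecreasing, so it is constant between $\mathbf d_1$ and $\mathbf d_2$. Hence almost all of $[0,T]$ is covered by the countably many sets

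$$
\{t:\Phi(t,a)-\Phi(t,b)=a-b\},\qquad a>b\text{ rational in }[-m_0,m_0].
$$

Applying Theorem 1(b) to each set gives $|\{|n_\tau|>R\}|\to0$ along the subsequence. Since $R$ does not depend on the sequence, $[v]_T\le R$.

Assume 1). Take $R>[v]_T$, let $\tilde n_\tau$ be $n_\tau$ clipped to $[-R,R]$, and put $R':=\|H^{-1}\|_1R$. Let $\bar s>R'$ and $|a|\le\bar s-R'$. The signal $\eta:=a+H_\tau^{-1}\tilde n_\tau$ is bounded by $\bar s$, so $\eta=\mathcal F_\tau[H_\tau\eta]$. Moreover $H_\tau\eta-(\gamma a+n_\tau)\to0$ in measure. By (16), every limit characteristic satisfies

$$
\Phi(t,a)=a+\omega(t)\quad\text{for }|a|\le\bar s-R',\qquad\omega:=\Phi(\cdot,0),\quad|\omega|\le R'.\tag{20}
$$

The solution of $\dot\chi=\mathbf A_{\rm s}\chi+\mathbf Br-Nv-g\hat{\mathbf e}_\nu\omega$ is bounded independently of $\bar s$ and $\omega$. So is $\mathbf d$ along it when $|d|\le\bar d$. For large $\bar s$ it therefore solves (17), and it does not involve $d$. Theorem 1(c), applied to arbitrary sequences, proves 3). Letting $R\downarrow[v]_T$ in the bound on $\omega$ gives the last assertion. $\blacksquare$

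Subsequences cannot be avoided in Theorem 1, however small the noise is.

*Proposition 2:* Under Assumption 1, for every $\mu>0$ there is a single noise with $|v|\le\mu$ such that, for every continuous $\omega$ on $[0,T]$, $\Pi(a+\omega(t))$ is a limit characteristic.

*Proof:* Let $\omega_1,\omega_2,\dots$ list the polynomials with rational coefficients, each infinitely often. Set $\omega_0=0$ and $\tau_0=1/2$.

Given $\tau_{j-1}$, partition $[0,T]$ and solve $M(d/dt)v_j=g(\omega_j-\omega_{j-1})$ from zero initial data on each cell. For a fine partition, $|v_j|\le2^{-j}\mu\tau_{j-1}^\nu$. By Lemma 1(c), there is $\tau_j\le\tau_{j-1}/2$ such that $n_{\tau_j}[v_1+\dots+v_j]$ is within $1/j$ of $\gamma\omega_j$ outside a set of measure $1/j$.

Put $v:=\sum_jv_j$. By (14), the terms after $v_j$ change $n_{\tau_j}$ by at most $c\mu2^{-j}$. Thus $n_{\tau_j}-\gamma\omega_j\to0$ in measure. Apply Proposition 1 along a subsequence with $\omega_j\to\omega$ uniformly. $\square$

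### B. Sharp threshold for Lévy noise

Let $v$ be a symmetric Lévy process with Brownian variance $\sigma_{\rm B}^2$ and Lévy measure $\Lambda$. Its paths satisfy Assumption 2 on $[0,T]$ with a random $\mu$. Define

$$
I(\tau):=\sigma_{\rm B}^2\tau^{1-2\nu}+\tau\int_{|x|\le1}\log\Big(1+\frac{x^2}{\tau^{2\nu}}\Big)\Lambda(dx).\tag{21}
$$

*Theorem 3:* Let Assumption 1 hold and let $v$ be as above. Every sequence $\tau_k\to0$ has a subsequence along which, almost surely, the limit characteristic on $[0,T]$ is a deterministic odd function $\Phi(a)$, independent of $t$. Along any such subsequence:

(a) $\Phi=\Pi$ if and only if $I(\tau_k)\to0$. Otherwise $\Phi(a)-\Phi(b)<a-b$ for all $a>b$.

(b) $\Phi\equiv0$ if and only if $I(\tau_k)\to\infty$.

*Proof:* Fix $a$ and $0<t_1<t\le T$. Restart the noise and the fast subsystem at $t_1$:

$$
v':=(v-v(t_1))1_{[t_1,T]},\qquad\eta':=\mathcal F_\tau\big[\gamma a1_{[t_1,T]}+n_\tau[v']\big].
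$$

Then $\eta'(t)$ is independent of $\eta^a_\tau(t_1)$ and has the law of $\eta^a_\tau(t-t_1)$. Since $v-v'$ is constant after $t_1$, (14) and (16) give $\eta^a_\tau(t)-\eta'(t)\to0$ on every path. By bounded convergence,

$$
\mathbb E\eta_\tau^a(t)-\mathbb E\eta_\tau^a(t-t_1)\to0,\qquad\operatorname{Cov}\big(\eta_\tau^a(t),\eta_\tau^a(t_1)\big)\to0 .
$$

Consequently $\int_{\mathcal I}\eta_\tau^a-|\mathcal I|\,\mathbb E\eta_\tau^a(T)\to0$ in mean square for every interval $\mathcal I\subset[0,T]$.

Choose a subsequence along which this convergence is almost sure and $\mathbb E\eta^a_\tau(T)$ converges, for all rational $a$ and all intervals with rational ends. The Lipschitz dependence on $a$ proves the first assertion, with $\Phi(a)=\lim\mathbb E\eta^a_{\tau_k}(T)$. Oddness follows from the symmetry of $v$ and $\Pi$.

Next, integration by parts gives $n_\tau(t)=\int_0^tk_\tau(t-s)\,dv(s)$, which is symmetric and infinitely divisible. For such a variable $Z$, with Gaussian variance $\sigma_Z^2$ and Lévy measure $\Lambda_Z$, put

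$$
\mathsf m(Z):=\sigma_Z^2+\int(1\wedge y^2)\Lambda_Z(dy).
$$

We use four standard facts.

- (F1) $Z_k\to0$ in law if and only if $\mathsf m(Z_k)\to0$ [12, §8].
- (F2) Weak limits of infinitely divisible laws are infinitely divisible, and such a law with bounded support is a point mass [12, §§7, 24].
- (F3) $\mathbb P(|Z|\le R)\le c(1+R)\,\mathsf m(Z)^{-1/2}$ [13, Ch. III].
- (F4) If $\mathsf m(Z)\le C$, then $\mathbb P(|Z|\le\sqrt{2C})\ge e^{-C}/2$. To see this, exclude jumps larger than one and apply Chebyshev's inequality to the rest.

*Lemma 3:* For each $t>0$ there is $c$ such that, as $\tau\to0$,

$$
c^{-1}I(\tau)\le\mathsf m(n_\tau(t))\le cI(\tau)+o(1).
$$

*Proof:* See Appendix C. $\square$

If $I(\tau_k)\to0$, then (F1) gives $\mathbb E\int_0^T1\wedge|n_{\tau_k}|\to0$. Proposition 1, applied along a further subsequence, gives $\Phi=\Pi$.

Conversely, let $\Phi(a)-\Phi(b)=a-b$ for some $a>b$. By Theorem 1(b), $\int_0^T\mathbb P(|n_{\tau_k}(t)|>R)\,dt\to0$ for a deterministic $R$. So every subsequence has a further one along which $\mathbb P(|n_\tau(t)|>R)\to0$ for some $t>0$. These laws are tight. By (F2) and symmetry, their only limit point is the point mass at zero. Now (F1) and Lemma 3 give $I(\tau_k)\to0$, proving (a).

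For (b), observe from (11) that

$$
\eta^a_\tau=\bar s\operatorname{sgn}(\gamma a+n_\tau)\quad\text{whenever}\quad|\gamma a+n_\tau|\ge\bar s\|H\|_1 .\tag{22}
$$

If $I(\tau_k)\to\infty$, then $|n_{\tau_k}(T)|\to\infty$ in probability by (F3). Symmetry and (22) give $\mathbb E\eta^a_{\tau_k}(T)\to0$, so $\Phi\equiv0$.

Suppose instead that $I$ is bounded along a further subsequence. Then $\mathsf m(n_\tau(t))\le\mathsf m(n_\tau(T))\le C$ for all $t\le T$. Choose $a$ with $\gamma a\ge\sqrt{2C}+\bar s\|H\|_1$. By (F4) and (22), at each time $\eta^a_\tau-\eta_\tau^{-a}=2\bar s$ with probability at least $e^{-C}/2$. Taking expectations in the first inequality of (18), whose constants do not depend on $v$, gives $\Phi(a)>\Phi(-a)$. $\blacksquare$

*Corollary 1:* In the setting of Theorem 3, let $\ell(\varepsilon):=\varepsilon^{1/\nu}\Lambda(\{|x|>\varepsilon\})$.

(a) If $\sigma_{\rm B}=0$ and $\ell(\varepsilon)\to0$ as $\varepsilon\to0$, then $\chi_\tau$ converges to the solution of (17) with $\Phi=\Pi$. This solution is $\chi^*$ whenever $|\mathbf d(t,\chi^*)|\le\bar s$ on $[0,T]$.

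(b) If the hypothesis of (a) fails, then $[v]_T=\infty$ almost surely. No saturation level makes DOB reject any pair.

(c) If $\sigma_{\rm B}>0$ or $\ell(\varepsilon)\to\infty$, then $\chi_\tau$ converges to the solution of (8) with $\hat d=0$.

Convergence is as $\tau\to0$, uniform on $[0,T]$ and in probability, on the event that the limiting solution exists on $[0,T]$.

*Proof:* Define $\ell_1$ like $\ell$, counting only jumps with $|x|\le1$. Then $\ell(\varepsilon)-\ell_1(\varepsilon)\to0$ as $\varepsilon\to0$. By Fubini's theorem, the second term of (21) equals

$$
\int_0^\infty\ell_1(\tau^\nu y)\frac{2y^{1-1/\nu}}{1+y^2}\,dy .
$$

It is also at least $\ell_1(\tau^\nu)\log2$. By dominated convergence, $I(\tau)\to0$ is therefore equivalent to the hypothesis of (a). The hypothesis of (c) implies $I(\tau)\to\infty$. Parts (a) and (c) follow from Theorems 3 and 1(c), applied to arbitrary sequences.

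For (b), take $\tau_k\to0$ with $\inf_kI(\tau_k)>0$. Almost surely, for every integer $\bar s$, Theorem 3(a) provides a limit characteristic with no segment of unit slope. By (20), this is impossible if $[v]_T<\infty$. $\square$

*Remark 2:* For symmetric $\alpha$-stable noise, $I(\tau)$ is of exact order $\tau^{1-\alpha\nu}$. Thus DOB has its noise-free characteristic for $\alpha<1/\nu$, is disconnected for $\alpha>1/\nu$, and does neither for $\alpha=1/\nu$. The intensity of the noise plays no role. For example, take the plant $\dot x=x+u$, the nominal model $\dot x_{\rm n}=-x_{\rm n}+u_{\rm n}$, no outer loop, and a large $\bar s$. Without noise the limit is $x(0)e^{-t}$. With Brownian noise of any positive intensity it is $x(0)e^{t}$.

### C. Parameter design guideline under jump noise

We return to the infinite horizon. Decompose the noise as

$$
v(t)=v_0(t)+\sum_{0\le t_j\le t}\beta_j,\qquad|v_0|\le\mu_0\le\mu,
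$$

with locally absolutely summable jumps $\beta_j$, and define

$$
\Gamma(\tau):=\tau\log\frac1\tau+\frac{\mu_0}{\tau^\nu}+\tau\sup_{t\ge0}\sum_{t_j\in[t,t+1]}\log\Big(1+\frac{|\beta_j|}{\tau^\nu}\Big).
$$

Let $\bar s_0(\mu)$ be the supremum of $|\mathbf d(t,\chi^*(t))|$ over $t\ge0$ and all noise bounded by $\mu$. It is finite by (9).

*Theorem 4:* Suppose that Assumptions 1–2 hold on $[0,\infty)$ and $\bar s>\bar s_0(\mu)$. There are $\Gamma_0,C_0>0$, depending on the noise only through $\mu$, such that

$$
\Gamma(\tau)\le\Gamma_0\quad\Longrightarrow\quad\sup_{t\ge0}\|e(t)-e^*(t)\|\le C_0\Gamma(\tau).
$$

*Proof:* Choose $\varrho>0$ such that $|\mathbf d(t,\chi)|\le\bar s$ whenever $\|\chi-\chi^*(t)\|\le\varrho$. Work on the maximal interval starting at zero on which the latter inequality holds, and extend signals by zero outside it.

On that interval, $a(t):=\mathbf d(t,\chi(t))$ satisfies $a=\mathcal F_\tau[H_\tau a]$. The input $H_\tau a$ differs from the input in (13) by $Q_\tau a-a+n_\tau+\rho_\tau$. Put $\|f\|_{\rm w}:=\sup_t\int_t^{t+1}|f|$. Since $\mathbf A_{\rm s}$ is Hurwitz, (8), (9), and (16) give

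$$
\|e-e^*\|\le c\|a-\hat d\|_{\rm w}\le c\,\big\|1\wedge|Q_\tau a-a+n_\tau+\rho_\tau|\big\|_{\rm w}.
$$

We estimate the last expression using subadditivity of $1\wedge|\cdot|$ and

$$
\int_0^\infty1\wedge(ye^{-\lambda s/\tau})\,ds\le\frac{3\tau}\lambda\log(1+y),\qquad y\ge0.\tag{23}
$$

By (7) and (8), $a$ is the sum of a bounded Lipschitz function and a constant multiple of $v$. On a window $[t,t+1]$, the contributions are as follows.

- The Lipschitz part and $\rho_\tau$ give at most $c(\tau+\tau^{-l}e^{-\lambda s/\tau})$ at time $s$. By (23), they contribute at most $c\tau\log(1/\tau)$.
- By (14), $v_0$ contributes at most $c\mu_0\tau^{-\nu}$.
- The jumps before $t-1$ form a signal bounded by $2\mu$ and constant after $t-1$. By (14), they contribute at most $c\tau^{-\nu}e^{-\lambda/\tau}\le c\tau$.
- A jump at $t_j\in[t-1,t+1]$ gives at most $c|\beta_j|\tau^{-\nu}e^{-\lambda(s-t_j)/\tau}$ for $s\ge t_j$. By (23), it contributes at most $c\tau\log(1+|\beta_j|\tau^{-\nu})$.

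Hence $\|e-e^*\|\le C_0\Gamma(\tau)$ on the maximal interval. With $\Gamma_0:=\varrho/(2C_0)$, that interval is $[0,\infty)$. $\blacksquare$

A jump thus enters the bound only through the logarithm of its size, whereas the residual $v_0$ is amplified by $\tau^{-\nu}$.

*Corollary 2:* In Theorem 4, let $v_0=0$ and $\sum_{t_j\in[t,t+1]}|\beta_j|^p\le V$ for all $t$, where $0<p<1/\nu$. Then, for all small $\tau$,

$$
\sup_{t\ge0}\|e-e^*\|\le c\tau^{1-\nu p},\qquad\sup_{t\ge0}\|e\|\le b_{\rm e}\mu+c\tau^{1-\nu p}.
$$

If $b_{\rm e}\mu<\varepsilon_{\rm U}$, then (10) holds for every $\tau\in(0,\bar\tau)$, with $\bar\tau>0$ common to all such noise.

*Proof:* Use $\log(1+y)\le y^p/p$ in $\Gamma(\tau)$. $\square$

*Remark 3:* The exponent $1-\nu p$ cannot be improved in general. Take a plant equal to its nominal model, without zero dynamics, and $d\equiv a\in(0,\bar s)$. For a given $\tau$, let $v$ be the square wave $\pm A\tau^\nu$ with half period $\tau^{\nu p}$. It satisfies the hypothesis with $V=2(2A)^p$.

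In steady state $\hat d=\Pi(a+\tilde n)$, where $\tilde n$ changes sign under a shift by half a period. The sum $\Pi(a+y)+\Pi(a-y)$ is at most $2a$, and it vanishes for $|y|\ge\bar s+a$. After a switch at $t_j$, $\tilde n(t_j+\tau s)\to\pm2A\kappa_0(s)$ locally uniformly as $\tau\to0$. So for large $A$, $|\tilde n|\ge\bar s+a$ during a time $c\tau$ after each switch. The time average of $\mathbf d-\hat d$ is then at least $c\tau^{1-\nu p}$. Since $\mathbf A_{\rm s}$ is invertible, $\sup\|e-e^*\|\ge c\tau^{1-\nu p}$.

*Remark 4:* The saturation is what makes jumps harmless. Without it, a stable zero-free plant equal to its nominal model, at rest and with no outer loop or disturbance, gives $y=-Q_\tau v$. One jump then produces a peak of order $\tau^{1-\nu}$ in $x_\nu$, which is unbounded for $\nu\ge2$.

## V. Concluding Remarks

Under a circle condition, we described the finite-horizon limits of a saturated DOB driven by a fixed bounded noise. Whether a large saturation level preserves disturbance rejection is decided by the seminorm (19), regardless of the noise amplitude. Sufficiently sparse jumps allow arbitrarily large bandwidth, whereas arbitrarily weak Brownian noise disconnects DOB in the limit. State-dependent noise, such as quantization, is not covered. It also remains open how much of Theorem 1 holds when only the unsaturated fast dynamics is assumed stable.

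## Appendix

### A. Proof of Lemma 1

(a) By (1) and (7),

$$
(M(d/dt)-\bar\phi_1)y=\bar\psi^\top\bar z+\bar gu_{\rm r}+g(\mathbf d-\hat d)+\bar\phi_1v .
$$

The derivatives of $h$ up to order $\nu-1$ vanish at zero. Integration by parts therefore moves $M(s)-\bar\phi_1$ from the filter onto $y$, leaving boundary terms bounded by $c\tau^{-\nu}e^{-\lambda t/\tau}$. The two terms containing $\bar\phi_1Q_\tau v$ cancel. Up to boundary terms and free responses,

$$
w=Q_\tau u_{\rm r}+\gamma Q_\tau(\mathbf d-\hat d)+n_\tau+\bar g^{-1}(Q_\tau-1)\bar\psi^\top\bar z,\qquad y_p=Q_\tau(u_{\rm r}-\hat d).
$$

Subtracting gives (13). While $\chi$ is bounded, $\bar z$ is bounded and Lipschitz, so $|(Q_\tau-1)\bar\psi^\top\bar z|\le c(\tau+e^{-\lambda t/\tau})$. This proves the bound on $\rho_\tau$.

(b) The bound follows from (12) and the identities

$$
\begin{aligned}
n_\tau[f](t)&=f(t)k_\tau(t-t_1)+\int_0^{t_1}\dot k_\tau(t-s)f(s)\,ds,\\
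Q_\tau f(t)-f(t)&=-f(t)\int_{t-t_1}^\infty h_\tau+\int_0^{t_1}h_\tau(t-s)f(s)\,ds .
\end{aligned}
$$

(c) By (b), we may replace $v$ with a $C^\nu$ function that agrees with it near $t$ and vanishes near zero. For such a function, $n_\tau=\bar g^{-1}Q_\tau[M(d/dt)v]$, which converges at $t$ to the stated value.

### B. Proof of Lemma 2

Realize $Q_\tau f=C\xi$ with $\tau\dot\xi=A\xi+Bf$, $\xi(0)=0$, and $A$ Hurwitz. Then $\|\xi\|\le c\sup|f|$. Since $Q(0)=1$, we have $Q_\tau f-f=\tau CA^{-1}\dot\xi$, which gives the first part of (15).

By (6), $H(\infty)=1$, and the strict Kalman–Yakubovich–Popov lemma [14], there are $P\succ0$ and $\epsilon>0$ such that

$$
2\xi^\top P(A\xi+Bf)\le f\big(f+(\gamma-1)C\xi\big)-\epsilon(\|\xi\|^2+f^2)\quad\text{for all }\xi,f.\tag{24}
$$

Integrating (24) gives the second part of (15).

For (16), let $\eta_i:=\mathcal F_\tau[b_i]$, and let $\xi$ be the filter state driven by $\eta_1-\eta_2$. Write $\eta_1-\eta_2=f+\vartheta$, where

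$$
f:=\Pi\big(b_2-(\gamma-1)Q_\tau\eta_1\big)-\Pi\big(b_2-(\gamma-1)Q_\tau\eta_2\big).
$$

Then $|\vartheta|\le2\bar s\wedge|b_1-b_2|\le cq$. Since the slopes of $\Pi$ lie in $[0,1]$,

$$
f\big(f+(\gamma-1)C\xi\big)\le0,\qquad|f|\le c\|\xi\|.
$$

By (24), $W:=\xi^\top P\xi$ satisfies $\tau\dot W\le-\epsilon\|\xi\|^2+c\|\xi\|q$. The comparison lemma for $\sqrt W$ gives

$$
\|\xi(t)\|\le\frac c\tau\int_0^te^{-\lambda(t-s)/\tau}q(s)\,ds,
$$

and (16) follows.

### C. Proof of Lemma 3

By (12),

$$
\mathsf m(n_\tau(t))=\sigma_{\rm B}^2\tau^{1-2\nu}\int_0^{t/\tau}\kappa_\tau^2+\tau\int U_\tau(x\tau^{-\nu})\Lambda(dx),
$$

where $U_\tau(y):=\int_0^{t/\tau}1\wedge(y^2\kappa_\tau(s)^2)\,ds$. The first integral tends to $\int_0^\infty\kappa_0^2>0$.

The exponential bound on $\kappa_\tau$ gives $U_\tau(y)\le c\log(1+y^2)$, as in (23). Also $\tau U_\tau\le t$, so the jumps with $|x|>1$ contribute $o(1)$ by dominated convergence. This proves the upper bound.

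For the lower bound, note that $\kappa_\tau$ solves the homogeneous differential equation whose characteristic polynomial is the denominator of $Q$. Let $X(s)$ be the vector of its derivatives of orders $0,\dots,l-1$. Since $\kappa_\tau\to\kappa_0\ne0$ in the finite-dimensional solution space, there is $\lambda'>0$ with $\|X(j)\|\ge ce^{-\lambda'j}$ for all $j\ge0$ and all small $\tau$.

By equivalence of norms on that space, on $[j,j+1]$ we have $\max|\kappa_\tau|\ge c\|X(j)\|$ and $\max|\dot\kappa_\tau|\le c'\|X(j)\|$. Hence $|\kappa_\tau|\ge ce^{-\lambda'j}$ on a subinterval of fixed length. For $|y|\le\tau^{-\nu}$ and small $\tau$, it follows that

$$
U_\tau(y)\ge c\sum_{j=0}^{\lfloor t/\tau\rfloor-1}1\wedge(y^2e^{-2\lambda'j})\ge c\log(1+y^2).
$$

The last step uses the term $j=0$ if $|y|\le1$, and the terms $j\le(\log|y|)/\lambda'$ otherwise. These terms lie in the range of summation because $\log(1/\tau)=o(1/\tau)$.
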